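# The Cost of Hiding Transition Probabilities from an Observer of All Actions in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private policy can reveal the transition probabilities of a Markov decision process once it is executed, because its actions respond to states that those probabilities generate. We construct controllers whose entire infinite action sequence is differentially private. The process is finite, the controller knows it, and the observer sees the actions but not the states or rewards. Let $\sigma=b/\epsilon$, where $b$ is the adjacency parameter and the privacy level $\epsilon\le1$ is fixed. We analyze the loss in long-run average reward near a communicating kernel as $b\to0$. If the support of the kernel is public, the loss is $O(\sigma)$. If every transition is private and there are at least three actions, the loss vanishes for all reward functions if and only if the kernel is synchronizing, and it is then $O(\sigma\log(1/\sigma))$. Both orders are optimal in the worst case, and for the second we find the exact worst-case constant. We also determine the worst-case discounted loss, up to an additive logarithmic term in its dimension factor.

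## I. INTRODUCTION

An agent that acts on its knowledge of an environment exposes that knowledge to anyone who watches. A firm's orders carry information about its market, and an operator's maintenance decisions carry information about how its equipment fails. Gohari, Hale and Topcu [1] proposed to protect such knowledge by applying differential privacy to the transition probabilities of a Markov decision process (MDP). Their algorithm privatizes the probabilities and plans in the privatized model, so the resulting policy is private by post-processing.

The motivation in [1] is to keep the agent's *actions* from revealing the dynamics. Privacy of the policy does not achieve this, since the policy is applied to states drawn from the true probabilities.

**Example 1.** Take states and actions $\{0,1\}$, and give reward one for the action that equals the current state. For every kernel the optimal policy is $a=s$, so publishing it reveals nothing. Executing it reveals every state. If the probability of moving from 0 to 1 is either $1/2$ or $(1+b)/2$, and all other rows are uniform, the action sequence identifies the case almost surely. The actions are therefore not $(\epsilon,\delta)$-differentially private for any $\epsilon$ and any $\delta<1$.

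In this paper we require privacy of the executed actions, for all time and with a single budget. Fresh noise on each action averages out, so the controller must consistently act as if the dynamics were slightly different. Doing so forces occasional mistakes, and it must correct them without showing that they occurred.

Our first contribution is a controller that does this. It privatizes the kernel once and runs a simulated system with random alarms. It couples the simulation to the real system so that the actions have exactly the simulated law. Real recoveries are hidden among the responses to false alarms.

Our main contribution is to determine the cost of this stronger privacy. Let rewards lie in $[0,1]$, fix $\epsilon\le 1$, and put $\sigma=b/\epsilon$. Suppose that there are $n$ states and $m$ actions, and that each state-action pair has at most $d$ possible successors. The relevant time scale is the *gathering time* $\tau$, which is the time needed to steer all possible states to one target with common actions. Results 1–3 concern average reward as $b\to0$.

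1. If transition probabilities may vanish, the worst-case cost is $(1+o(1))\frac{d\tau}{2}\,\sigma\log\frac1\sigma$ (Theorem 1).
2. If all possible transitions have probability at least $p$, with $\frac1{d\tau}\le p\le\frac1{2d}$ and $\tau\ge3$, the worst-case cost has order $\sigma\sqrt{d\tau/p}$, up to a factor $\log(nm)$ (Theorem 2).
3. Near any communicating kernel with public support, the cost is $O(\sigma)$. If all transitions are private and $m\geq3$, the cost near a communicating kernel vanishes for all rewards exactly when the kernel is synchronizing (Theorem 3). This condition can be checked in polynomial time.
4. For discounted reward with effective horizon $H\ge2$, the cost is $O(H^2\sigma(d+\log(nm)))$ for every MDP, and it is $\Omega(\min\{H,H^2\sigma d\})$ in the worst case (Theorem 4).

For instance, a robot with nominally deterministic moves in a walled rectangular grid can hide small slip probabilities forever at vanishing cost. On a torus it cannot, for some reward function, however small $b$ is.

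**Related work.** Work after [1] protects released transition matrices or the data behind them [3], [4], reward functions [5], and trajectories of a public Markov chain [6]. Private reinforcement learning protects one user's episode while the environment is learned [7], [8]. None of these guarantees bounds what closed-loop actions reveal about the kernel that drives them. Karabag, Ornik and Topcu [9] minimize a Fisher-information measure of leakage over stationary policies, and that measure is infinite when an observed state recurs. The observer in [10] sees actions only, but the secret is the current state. Covert control [11] hides a change of policy under a known kernel.

The closest idea is the model randomization of Nekouei, Sandberg, Skoglund and Johansson [12]; see also [13]. They draw a pseudo-parameter and causally transform a measurement stream so that it has the law of that parameter. We adopt this two-stage structure. Their output does not act on the system, so the need for recovery, which determines our average-reward results, does not arise there. To our knowledge, neither the feasibility criterion nor the rates above were known.

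Several tools are borrowed. We use random maps as in [14], a coupling in the spirit of maximal agreement couplings [15], and the quadratic drift argument of [16]. Lemma 5 adapts the stability relation of Culik, Karhumäki and Kari [17] to stochastic transitions. The block estimator in Theorem 2 resembles learning from untrusted batches [18], and the lower bound in Theorem 4 is related to private sampling [19].

## II. PRELIMINARIES

### A. Notation

We write $\mathrm{TV}$ for total variation distance, $\chi^2(p\|q)=\sum_y(p_y-q_y)^2/q_y$, and $x_+=\max\{x,0\}$. A *word* is a finite sequence of actions. The symbols $c_1,c_2$ denote positive absolute constants that may change between statements.

### B. Markov decision processes

The following data are public: a state set $\mathcal S$ of size $n\ge2$, an action set $\mathcal A$ of size $m$, an initial state $s_0$, and a reward function $r:\mathcal S\times\mathcal A\to[0,1]$. Every action is available in every state.

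A public *pattern* lists the possible successors $\mathcal E(s,a)\neq\emptyset$ of each pair, with $|\mathcal E(s,a)|\le d$. It is *complete* if $\mathcal E(s,a)=\mathcal S$ for all pairs. Let $\mathcal P$ be the set of kernels $P$ whose rows $P(s,a)$ are supported in $\mathcal E(s,a)$. We put
$$\rho(P,Q)=\max_{s,a}\mathrm{TV}(P(s,a),Q(s,a)).$$

The *gain* of a policy is $\liminf_T\frac1T\sum_{t<T}\mathbf E\,r(s_t,a_t)$, and $g(P)$ is the optimal gain. A kernel is *communicating* if every state can be reached from every other. We use two standard facts [20]. Every finite MDP has a deterministic stationary policy of optimal gain. If $P$ is communicating, then some $h:\mathcal S\to\mathbb R$ satisfies
$$g(P)+h(s)=\max_a\Big\{r(s,a)+\sum_yP(s,a,y)h(y)\Big\}.\tag{1}$$

### C. Differential privacy in closed loop

Following the adjacency relation of [1], two kernels in $\mathcal P$ are *adjacent* if they differ only in two entries of one row, by at most $b$ in 1-norm.

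**Definition 1.** A *controller* assigns a randomized, history-dependent policy to each $P\in\mathcal P$. Let $\nu_P$ be the law of $(a_0,a_1,\dots)$ when that policy runs under $P$. The controller is *$(\epsilon,\delta)$-private* if $\nu_P(G)\le e^\epsilon\nu_{P'}(G)+\delta$ for all adjacent $P,P'$ and all measurable $G$.

We fix $\epsilon\in(0,1]$, put $\sigma=b/\epsilon$, and take $\delta=0$ unless stated otherwise. Suppose that $k$ adjacent steps join $P$ to $P'$, and that $\phi\in[0,1]$ is a function of the actions. Iterating the definition gives
$$\mathbf E_P\,\phi\le e^{k\epsilon}(\mathbf E_{P'}\phi+k\delta).\tag{2}$$

The *loss* of a controller at $P$ is $g(P)$ minus its gain. For $\mathcal K\subseteq\mathcal P$, the *cost of privacy* $\mathrm{cost}(\mathcal K)$ is the infimum, over private controllers, of the worst loss on $\mathcal K$. Privacy is always required on all of $\mathcal P$.

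### D. Synchronization and gathering time

Given $P$, let $x\cdot w$ be the set of states that the word $w$ reaches from $x$ with positive probability.

**Definition 2.** States $x,y$ are *mergeable* if $x\cdot w\cap y\cdot w\ne\emptyset$ for some word $w$. The kernel is *synchronizing* if all pairs are mergeable.

For deterministic kernels this is the usual notion of a synchronizing automaton.

Define $B(\text{empty word})=\{s_0\}$ and $B(wa)=\bigcup_{x\in B(w)}\mathcal E(x,a)$. These are the states that the observer cannot rule out from the pattern. Let $\mathcal X$ be the family of nonempty subsets of the sets $B(w)$.

A *$P$-move* is a pair $(a,\mu)$, where $\mu$ is the law of a random map $F:\mathcal S\to\mathcal S$ with $F(x)\sim P(x,a)$ for every $x$. The move turns $X\in\mathcal X$ into $F(X)\in\mathcal X$. The admissible laws $\mu$ form a polytope. Restricting to its vertices makes the choice of moves a finite MDP.

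**Definition 3.** The *gathering time* $\tau(P)$ is the maximum, over $X\in\mathcal X$ and $z\in\mathcal S$, of the least expected number of $P$-moves needed to turn $X$ into $\{z\}$.

If $\tau(P)<\infty$, then $P$ is communicating. We define
$$\mathcal K_\tau=\{P\in\mathcal P:\tau(P)\le\tau\},$$
$$\mathcal K_{\tau,p}=\{P\in\mathcal K_\tau:P(s,a,y)\ge p\text{ whenever }y\in\mathcal E(s,a)\}.$$

## III. PRIVACY-PRESERVING CONTROL ALGORITHM

### A. Algorithm

The first stage draws a privatized kernel $Q\in\mathcal P$. The second stage simulates a *shadow MDP*, determined by $Q$ and a public alarm rate $\eta\in[0,1)$.

The shadow state is a pair of sets $X\subseteq B$, both initially $\{s_0\}$. The shadow actions are the $Q$-moves, and the move $(a,\mu)$ earns $\min_{x\in X}r(x,a)$. It produces a signal $\omega$ with law
$$\mathbb P(\omega=\text{alarm})=\eta,\qquad\mathbb P(\omega=F)=(1-\eta)\mu(F).\tag{3}$$
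Then $B$ becomes $\bigcup_{x\in B}\mathcal E(x,a)$. The set $X$ becomes $F(X)$ if $\omega=F$, and it becomes the new $B$ after an alarm.

The controller must generate signals that have law (3) and that usually keep the real state in $X$. For this purpose it keeps a secret flag, *locked* or *unlocked*, and computes
$$\beta_t(x)=\mathbb P(\text{locked at time }t,\ s_t=x\mid Q,\omega_0,\dots,\omega_{t-1}),\qquad\bar\beta_t=\sum_x\beta_t(x).$$
These quantities are determined by $P$ and the rules used before time $t$, so the definition is inductive. For $F$ in the support of the current law $\mu_t$, put
$$\Lambda_x(F)=\frac{P(x,a_t,F(x))}{Q(x,a_t,F(x))},\qquad A_t(F)=\sum_x\beta_t(x)\min\Big\{\Lambda_x(F),\frac{1-\eta}{\bar\beta_t}\Big\},$$
with $A_t=0$ if $\bar\beta_t=0$. Note that $A_t(F)\le1-\eta$.

**Algorithm 1.** Draw $Q$. From $Q$ and the public data alone, select a deterministic shadow policy by a fixed measurable rule. Unless stated otherwise, select one of optimal gain. Start locked, and repeat for $t=0,1,\dots$:

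1. Obtain $(a_t,\mu_t)$ from the shadow policy. Execute $a_t$ and observe $s_{t+1}$.
2. If locked, decide to *copy* with probability
$$\min\Big\{1,\frac{(1-\eta)\,Q(s_t,a_t,s_{t+1})}{\bar\beta_t\,P(s_t,a_t,s_{t+1})}\Big\}.$$
To copy, draw $F$ from $\mu_t$ conditioned on $F(s_t)=s_{t+1}$, set $\omega_t=F$, and stay locked.
3. If no copy was made, draw $\omega_t$ with probabilities proportional to $\eta$ for an alarm and $\mu_t(F)(1-\eta-A_t(F))$ for $F$. Set the flag to locked after an alarm and to unlocked otherwise.
4. Update the shadow state with $\omega_t$.

### B. Proof of differential privacy

**Lemma 1.** *For every $P\in\mathcal P$, the law of $\omega_t$ given $Q$ and the earlier signals is (3). Whenever the flag is locked, $s_t\in X_t$. Moreover, $\bar\beta_{t+1}=1$ after an alarm, and $\bar\beta_{t+1}=A_t(F)/(1-\eta)$ after the signal $F$.*

*Proof.* See Appendix A. ∎

The actions are functions of $Q$ and the signals. By Lemma 1, the law of the whole action sequence given $Q$ does not depend on $P$. The sequence is thus distributed as a randomized post-processing of $Q$, and post-processing preserves privacy [2, Proposition 2.1]. Hence Algorithm 1 is $(\epsilon,\delta)$-private whenever the draw of $Q$ is.

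## IV. UTILITY ANALYSIS

We first state three lemmas. They control the gathering time, the shadow reward, and the time spent unlocked.

**Lemma 2.** *If $P,Q\in\mathcal P$ and $n\rho(P,Q)\tau(P)<1$, then*
$$\tau(Q)\le\frac{\tau(P)}{1-n\rho(P,Q)\tau(P)}.$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *Suppose that $\tau(Q)<\infty$, and let $P'$ be a kernel with $(1-\eta)Q\le P'$ entrywise. Then the optimal shadow gain is at least $g(P')-\eta\tau(Q)$.*

*Proof.* See Appendix C. ∎

**Lemma 4.** *Condition on $Q$, and let $U_t=1-\bar\beta_t$.*

*(i) If $(1-\eta)Q\le P$, then $U_t=0$ for all $t$.*

*(ii) Suppose that $\eta>0$, that $P$ and $Q$ have the same support, and that $\chi^2(P(s,a)\|Q(s,a))\le\chi$ for all $(s,a)$. Then $\limsup_T\frac1T\sum_{t<T}\mathbf EU_t\le\eta+\chi/\eta$.*

*(iii) If $\eta=0$, then $\mathbf EU_t\le t\rho(P,Q)$.*

*Proof.* See Appendix D. ∎

By Lemma 1, the real reward is at least the shadow reward whenever the flag is locked. Conditionally on $Q$, therefore,
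$$\mathbf E\,r(s_t,a_t)\ge\mathbf E[\text{shadow reward at time }t]-\mathbf EU_t.\tag{4}$$

The lower bounds on the rates use the following family.

**Example 2 (service model).** Fix integers $d,\tau\ge2$. There are working states $0,\dots,d-1$ and failed states $f_0,\dots,f_{\tau-1}$, and $s_0=0$. There are service actions $0,\dots,d-1$ and repair actions $R_0,\dots,R_{d-1}$.

- Service action $y$ in working state $y$ earns one. The next state is $0$ if $y\ne0$. If $y=0$, it is drawn from a private distribution $q$ on the working states.
- Any other use of a service action earns zero and leads to $f_0$.
- The repair $R_z$ earns zero. It sends the working states and $f_0$ to $f_1$, sends $f_i$ to $f_{i+1}$ for $1\le i\le\tau-2$, and sends $f_{\tau-1}$ to $z$.

The pattern allows every $q$ and fixes all other rows. The optimal gain is one, so the loss is the upper limit of the expected fraction of unrewarded steps. *Every maximal run of unrewarded steps has length at least $\tau$.*

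The gathering time is at most $\tau$ for every $q$. Indeed, each $B(w)$ is a singleton or a subset of $\{0,\dots,d-1,f_0\}$. From such a subset, two uses of action 1 give $\{f_0\}$, and at most $\tau$ repairs give any other target. From $\{f_i\}$, repairs give any working state, and one service action followed by $j$ repairs gives $\{f_j\}$.

### A. Transition probabilities that may vanish

**Theorem 1.** *Fix the public data and $\tau<\infty$. Let $b\to0$ and $\delta=\delta(b)\to0$, where $\delta=0$ is allowed. Then*
$$\mathrm{cost}(\mathcal K_\tau)\le(1+o(1))\,\frac{d\tau}{2}\,\sigma\log\frac1{\sigma+\delta}.$$
*For all integers $d,\tau\ge2$, equality holds in the service model.*

*Proof.* Put $\kappa=\log(1/(\sigma+\delta))$ and fix $\zeta\in(0,1)$.

*Upper bound.* Set $\alpha=(1+\zeta)\sigma\kappa/2$ and $\eta=d\alpha$. Both tend to zero. For each row, independently draw $Z$ from the zero-sum subspace of $\mathbb R^{\mathcal E(s,a)}$, with density proportional to $e^{-\|Z\|_1/\sigma}$. For a row with one possible successor, $Z=0$. Releasing all rows $P(s,a)+Z$ is $\epsilon$-private by the triangle inequality.

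The variable $\|Z\|_1/\sigma$ has a gamma law of shape $|\mathcal E(s,a)|-1$. Thus
$$\mathbb P(\|Z\|_1>2\alpha-b)=O(\kappa^de^{-(1+\zeta)\kappa})=o(\sigma+\delta).\tag{5}$$
If $\delta\le\sigma$, we use this noise as it is. If $\delta>\sigma$, we condition each $Z$ on $\|Z\|_1\le2\alpha$. The density ratio for adjacent inputs is then at most $e^\epsilon$ outside the event in (5), so the release is $(\epsilon,\delta)$-private for small $b$. In both cases, with probability $1-o(\sigma)$, every row satisfies $\|Z\|_\infty\le\|Z\|_1/2\le\alpha$.

Let $Q(s,a)$ be the normalization of the vector $(P(s,a,y)+Z_y-\alpha)_+$, $y\in\mathcal E(s,a)$. This vector has mass at least $1-\eta$. On the good event it is at most $P(s,a)$, so $(1-\eta)Q\le P$ and $\rho(P,Q)\le\eta$. Lemmas 2, 3 and 4(i), together with (4), bound the loss by
$$\frac{\eta\tau}{1-n\eta\tau}+o(\sigma)=(1+\zeta+o(1))\frac{d\tau\sigma\kappa}2 .$$
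Since $\zeta$ is arbitrary, the upper bound follows.

*Lower bound.* Put $k=\lfloor(1-\zeta)\kappa/\epsilon\rfloor$ and $\theta=kb/2$. Let $q(y)=\theta$ for every $y\ge1$. For $y\ge1$, obtain $q^y$ from $q$ by moving mass $\theta$ from $y$ to 0. Obtain $q^0$ by moving mass $\theta$ from 0 to 1, so that $q^0(0)=1-d\theta$. Each of these rows is $k$ adjacent steps from $q$.

Let $c$ be the worst loss of a private controller on these $d+1$ rows. We may assume $c\le d\tau\theta$. Then
$$e^{k\epsilon}(c+k\delta)=O\big((\sigma+\delta)^\zeta\kappa\big)\to0.\tag{6}$$

Fix $\lambda>0$ and put $M=\lceil\lambda/\theta\rceil$. Call $t$ *quiet* if none of $a_t,\dots,a_{t+M}$ is a repair. For $y\ge1$, let $\phi_y$ be the fraction of times $t<T$ that are quiet and satisfy $y\in\{a_{t+1},\dots,a_{t+M}\}$. Let $\phi_0$ be the fraction with $a_{t+1}=\dots=a_{t+M}=0$. These are functions of the actions, and the fraction of quiet times is at most $\sum_{y\ge0}\phi_y$.

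Under $q^y$ with $y\geq1$, a service action never leads to state $y$. For each $t$ counted by $\phi_y$, action $y$ therefore causes a failure, and step $t+M$ is unrewarded. Hence $\limsup_T\mathbf E_{q^y}\phi_y\le c$.

Under $q^0$, draw independent $Y_t\sim q^0$ in advance, and use $Y_t$ as the next state whenever $(s_t,a_t)=(0,0)$. For each $t$ counted by $\phi_0$, either step $t+M$ is unrewarded or $Y_{t+1}=\dots=Y_{t+M-1}=0$. The ergodic theorem gives
$$\limsup_T\mathbf E_{q^0}\big(\phi_0-(1-d\theta)^{M-1}\big)_+\le c.$$

Under $q$, the window of a time that is not quiet contains an unrewarded step. A run of $j\ge\tau$ unrewarded steps meets at most $j+M\le j(1+M/\tau)$ windows. Transferring the preceding $d$ bounds to $q$ by (2), we obtain
$$1-c(1+M/\tau)\le(1-d\theta)^{M-1}+d\,e^{k\epsilon}(c+k\delta).$$
By (6), $c\ge\tau\theta\,(1-e^{-d\lambda}-o(1))/\lambda$. Since $\theta\sim(1-\zeta)\sigma\kappa/2$, letting $\lambda$ and $\zeta$ tend to zero completes the proof. ∎

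### B. Transition probabilities bounded away from zero

In Theorem 1 every discrepancy between the real and simulated systems is covered by an alarm. When no transition is rare, the controller can instead spend a small fraction of time unlocked. This removes the factor $\log(1/\sigma)$ and replaces $\tau$ by $\sqrt\tau$.

**Theorem 2.** *Fix the public data, $\tau<\infty$ and $p>0$. For all sufficiently small $b$,*
$$\mathrm{cost}(\mathcal K_{\tau,p})\le c_1\sigma\sqrt{\frac{\tau\,(d+\log^2(nm))}{p}}.$$
*In the service model with $\tau\ge3$ and $p\le1/(2d)$, for all sufficiently small $b$,*
$$\mathrm{cost}(\mathcal K_{\tau,p})\ge c_2\,\sigma\min\big\{\sqrt{d\tau/p},\ d\tau\big\}.$$

*Proof. Upper bound.* Put $D=d+\log^2(nm)$. Add to each row a vector $\xi\in\mathbb R^{\mathcal E(s,a)}$ of independent Laplace variables of scale $\sigma$. Let $Q(s,a)$ be the Euclidean projection of the result onto the simplex over $\mathcal E(s,a)$. This is $\epsilon$-private, and $\|Q(s,a)-P(s,a)\|_2\le R:=\max_{s,a}\|\xi\|_2$.

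A 1-Lipschitz function of independent standard Laplace variables exceeds its mean by $u$ with probability at most $c_1e^{-c_2u}$ [21]. A union bound over rows gives $\mathbf ER^2\le c_1\sigma^2D$ and $\mathbb P(R>\sqrt\sigma)=o(\sigma)$.

Suppose that $R\le\sqrt\sigma$ and that $b$ is small. Then $Q\ge p/2$ on the pattern, and $\tau(Q)\le2\tau$ by Lemma 2. The row-wise $\chi^2$ divergences in both directions are at most $\chi=2R^2/p$. Lemma 3 with $P'=Q$, Lemma 4(ii) and (4) show that the gain given $Q$ is at least
$$g(Q)-2\eta\tau-\eta-\chi/\eta.$$

To compare $g(Q)$ with $g(P)$, exchange the roles of the two kernels. Running the loop of Algorithm 1 under $Q$, with shadow kernel $P$, defines a policy for $Q$. Hence
$$g(Q)\ge g(P)-\eta\tau-\eta-\chi/\eta .$$
The loss is therefore at most $5\eta\tau+4\mathbf ER^2/(p\eta)+o(\sigma)$. Choose $\eta=\sigma\sqrt{D/(p\tau)}$.

*Lower bound.* Put $k=\lceil1/\epsilon\rceil$ and $\theta=kb/2\in[\sigma/2,\sigma]$. For $v\in\{0,1\}^{d-1}$, let $q_v(y)=p+\theta v_y$ for $y\ge1$, with the remaining mass at 0. These kernels lie in $\mathcal K_{\tau,p}$ for small $b$. Let $c$ be the worst loss of a private controller on them. We build an estimator of $v$ from the actions.

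Let $L=\lfloor(\tau-1)/2\rfloor\ge\tau/4$, and split time into blocks of length $2L+1\le\tau$. A run of $j\ge\tau$ unrewarded steps meets at most $3j/(2L+1)$ blocks. Thus the expected fraction of blocks with an unrewarded step has upper limit at most $3c$.

From each block, read the actions that follow the first $L$ occurrences of action 0. Use a default word if this does not produce $L$ service actions. In a fully rewarded block, the word read consists of the first $L$ draws from $q_v$ made in that block. These draws can be generated in advance, independently for all blocks. By the law of large numbers, the empirical law $\hat\mu$ of the words read before time $T$ satisfies $\limsup_T\mathbf E\,\mathrm{TV}(\hat\mu,q_v^{\otimes L})\le3c$. If $\hat v$ minimizes the distance from $q_{\hat v}^{\otimes L}$ to $\hat\mu$, then
$$\limsup_T\mathbf E\,\mathrm{TV}(q_{\hat v}^{\otimes L},q_v^{\otimes L})\le6c.\tag{7}$$

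Let $v,v'$ differ in $j\ge1$ coordinates, and let $\bar q$ be the row for the zero vector. Put $\psi=(q_v-q_{v'})/(\theta\bar q)$, which does not depend on $\theta$. Expanding in $\theta$ gives
$$\mathrm{TV}(q_v^{\otimes L},q_{v'}^{\otimes L})=\tfrac\theta2\mathbf E|J|+O(\theta^2),\qquad J=\sum_{i=1}^L\psi(Y_i),$$
where the $Y_i\sim\bar q$ are independent. We have $\mathbf E\psi=0$, $|\psi|\le1/p$, and $V:=\mathbf EJ^2\ge Lj/p$. It follows that $\mathbf EJ^4\le3V^2+V/p^2$. By Hölder's inequality,
$$\mathbf E|J|\ge\frac{V^{3/2}}{(\mathbf EJ^4)^{1/2}}\ge\tfrac12\min\{\sqrt V,pV\}\ge\frac j{2d}\min\big\{\sqrt{Ld/p},\,Ld\big\}.\tag{8}$$

Finally, suppose that $v,v'$ differ only in coordinate $y$. Since $k\epsilon\le2$, inequality (2) gives
$$\mathbb P_v(\hat v_y\ne v_y)+\mathbb P_{v'}(\hat v_y\ne v'_y)\ge e^{-2}.$$
For uniform $v$, the expected Hamming distance between $\hat v$ and $v$ is thus at least $(d-1)/(2e^2)$. Combining this with (7) and (8) proves the bound. ∎

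### C. When the cost vanishes

We now replace the assumption of a finite gathering time by conditions on the transition graph. Write $x\sim y$ if, for every word $w$, each state of $x\cdot w$ is mergeable with each state of $y\cdot w$.

**Lemma 5.** *Let $P$ be communicating.*

*(i) For all $s$ and $w$, any two states of $s\cdot w$ are mergeable.*

*(ii) The relation $\sim$ is an equivalence relation. For each class $C$ and action $a$, all $a$-successors of states in $C$ lie in a single class.*

*(iii) If $P$ is not synchronizing, then every state is non-mergeable with some state.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *Let $P_0\in\mathcal P$ be communicating.*

*(a) If the pattern equals the support of $P_0$, then some neighborhood $\mathcal K$ of $P_0$ in $\mathcal P$ has $\mathrm{cost}(\mathcal K)=O(\sigma)$ as $b\to0$, for every reward function.*

*(b) If $P_0$ is synchronizing, then for any pattern some neighborhood has $\mathrm{cost}(\mathcal K)=O(\sigma\log(1/\sigma))$ as $b\to0$, for every reward function.*

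*(c) Suppose that the pattern is complete, $m\ge3$, and $P_0$ is not synchronizing. Then there is a reward function such that, for every neighborhood $\mathcal K$ and every $b>0$,*
$$\mathrm{cost}(\mathcal K)\ge\frac1{n^2(1+e^{n^2m\epsilon})}.$$

*The orders in (a) and (b) cannot be improved in general.*

*Proof.* In case (a), $B(w)=s_0\cdot w$, so Lemma 5(i) shows that any two states of a set in $\mathcal X$ are mergeable. In case (b) this holds by assumption. Take the values $F(x)$ independent. A merging word then decreases $|X|$ with positive probability, and a singleton can be moved to any target with positive probability. Since $\mathcal X$ is finite and closed under moves, $\tau(P_0)<\infty$. By Lemma 2 the gathering time is bounded near $P_0$. Theorems 2 and 1 now give (a) and (b), respectively.

The kernels in the lower bound of Theorem 2 converge to a service model whose support is its pattern. Those in Theorem 1 converge to the service model with $q(0)=1$, which is communicating and synchronizing. That lower bound remains valid when the pattern is enlarged to the complete one. Hence both orders are attained.

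We turn to (c). By Lemma 5(ii), the classes $[s]$ of $P_0$ form a deterministic, strongly connected automaton. Thue [22] proved that there is an infinite word over three letters with no nonempty factor of the form $ww$. Follow this word from any class until a class repeats. We obtain a simple cycle of length $l\le n$ whose label is not a proper power. The $l$ rotations of the label are therefore distinct, which gives the following property.

> (∗) Starting from two different classes, the same $l$ actions cannot follow edges of the cycle in both cases.

Let $r(s,a)=1$ if $([s],a)$ is an edge of the cycle, and let $r(s,a)=0$ otherwise. Then $g(P_0)=1$.

Let $P_\theta$ follow $P_0$ with probability $1-\theta$ and otherwise *jump* to a uniform state. Take $\theta\le b/2$ small enough that $P_\theta\in\mathcal K$. Each row can be changed by fewer than $n$ transfers of mass at most $\theta$, so at most $N=n^2m$ adjacent steps join $P_\theta$ to $P_0$. Returning to the cycle by a shortest path after each jump shows that $g(P_\theta)\ge1-n\theta$.

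Let $c$ bound the loss of a private controller at both kernels. Let $C_t$ be the class to which $a_0,\dots,a_{t-1}$ lead from $[s_0]$. It is a function of the actions. Under $P_0$ we have $C_t=[s_t]$, so $(C_t,a_t)$ is off the cycle with upper expected frequency at most $c$. By (2), this frequency is at most $e^{N\epsilon}c$ under $P_\theta$. Also under $P_\theta$, the pair $([s_t],a_t)$ is off the cycle with upper expected frequency at most $c+n\theta$.

Using Lemma 5(iii), choose for each class $C$ a state $z(C)$ that is non-mergeable with some $x(C)\in C$. Suppose that the last jump before time $t$ occurred at step $j$ and landed on $z(C_{j+1})$. Let $w=a_{j+1}\cdots a_{t-1}$. Then $s_t\in z(C_{j+1})\cdot w$ and $x(C_{j+1})\cdot w\subseteq C_t$. Equivalent states are mergeable, so $[s_t]\ne C_t$. The class $C_{j+1}$ is determined before the jump, and therefore
$$\mathbb P_{P_\theta}([s_t]\ne C_t)\ge\sum_{j<t}\frac\theta n(1-\theta)^{t-1-j}\longrightarrow\frac1n .$$

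If $[s_t]\ne C_t$ and the next $l$ steps contain no jump, then (∗) forces one of the two pairs off the cycle during those steps. Averaging over $t$ gives
$$\frac1n-n\theta\le n\big(c+n\theta+e^{N\epsilon}c\big).$$
Taking $c$ to be the worst loss on $\mathcal K$ and letting $\theta\to0$ proves (c). ∎

### D. Discounted MDPs

The discounted criterion used in [1] needs no assumption on the transition graph. Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. Define $\mathrm{cost}_\gamma$ as before, with $\mathbf E\sum_t\gamma^tr(s_t,a_t)$ in place of the gain. Privacy still covers the infinite action sequence.

**Theorem 4.** *For all public data and all $b>0$,*
$$\mathrm{cost}_\gamma(\mathcal P)\le\min\{H,\ 4H^2\sigma(d+\log(nm))\}.$$
*For each $d\ge2$ there are public data with $n=d+1$ and $m=d$ for which $\mathrm{cost}_\gamma(\mathcal P)\ge c_2\min\{H,H^2\sigma d\}$.*

*Proof.* The bound $H$ is trivial. Add Laplace noise as in Theorem 2, and let $Q(s,a)$ be a nearest point of the simplex in 1-norm. Then $\rho:=\rho(P,Q)\le\max_{s,a}\|\xi\|_1$. Since $\mathbf Ee^{\|\xi\|_1/(2\sigma)}\le2^d$, we have $\mathbf E\rho\le2\sigma(d+\log(nm))$.

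Run Algorithm 1 with $\eta=0$, so that $X_t$ is always a singleton, and use a discounted-optimal policy for $Q$. By Lemma 4(iii) and (4), the value is at least the optimal value of $Q$ minus $H^2\rho$. Exchanging $P$ and $Q$ shows that the optimal value of $Q$ is at least that of $P$ minus $H^2\rho$. This proves the upper bound.

For the lower bound, delete the repairs and $f_1,\dots,f_{\tau-1}$ from the service model. Put $N=\lceil H\rceil$ and $\theta=\min\{\lceil1/\epsilon\rceil b/2,\ 1/(dN)\}$. For $v\in\{0,1\}^{d-1}$, let $q_v(y)=\theta v_y$ for $y\ge1$.

Let $G_0$ be the event that some step $t\le N$ is unrewarded, and let $u$ be its probability for uniform $v$. Failure is permanent, so the worst loss is at least $\gamma^NHu\ge Hu/8$. For $y\ge1$, let $G_y$ be the event that the first nonzero action is $y$ and occurs by time $N$. These events are disjoint.

If $v_y=0$, then $G_y$ implies $G_0$. Conversely, suppose that $G_0$ fails and that one of the first $N$ draws from $q_v$ is nonzero. Then $G_y$ occurs for some $y$ with $v_y=1$. Such a draw exists with probability at least $N\theta\|v\|_1/2$. Averaging over $v$ and applying (2) to each coordinate flip gives
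$$u\ge\mathbf E_v\sum_{y:v_y=0}\mathbb P_v(G_y)\ge e^{-2}\,\mathbf E_v\sum_{y:v_y=1}\mathbb P_v(G_y)\ge e^{-2}\Big(\frac{N\theta(d-1)}4-u\Big).$$
Hence $u\ge c_2\min\{1,H\sigma d\}$. ∎

## V. COMPUTATIONAL COMPLEXITY

Synchronization is decided by a backward search from the diagonal in the graph on pairs of states. This takes $O(mn^2d^2)$ time.

The shadow MDP has exponentially many states, and we do not claim that the constants of Theorems 1 and 2 can be attained efficiently. The orders in Theorem 3(a) and (b) need only linear programs of polynomial size and polynomially many real operations per step in expectation. Three changes suffice.

*Planning.* Use the two-mode policy of Appendix C with $P'=Q$ and independent values $F(x)$. Gather by merging one pair at a time, using shortest-path policies on pairs of states, and then steer the remaining state to the target. By the argument of Lemma 2, the expected time to finish is bounded near $P_0$ by a constant $\tau'$. Appendix C applies with $\tau'$ in place of $\tau(Q)$. For part (b) we also use $g(Q)\ge g(P)-\rho(P,Q)\tau(P)$. This follows from (1), whose solution $h$ has span at most $\tau(P)$.

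*Noise.* In part (b), let $Z$ be a vector of independent Laplace variables of scale $\sigma$ minus its mean, and take $\alpha=4\sigma\log(1/\sigma)$. The release is $\epsilon$-private, and $\|Z\|_\infty\le\alpha$ in all rows with probability $1-O(\sigma^2)$.

*Execution.* The posterior of the state and flag has $2n$ entries and is updated in $O(n^2)$ operations. To implement step 3, draw from (3) until a signal is accepted, accepting an alarm always and a map $F$ with probability $1-A_t(F)/(1-\eta)$. The success probability of one trial equals the probability of reaching step 3. The expected number of trials per time step is therefore at most one.

## VI. CONCLUSION

An agent that knows a finite MDP can keep its transition probabilities differentially private from an observer of all its actions. For communicating kernels, the long-run cost is governed by the agent's ability to bring several possible states together with common actions. We obtained a criterion for the cost to vanish, its exact worst-case asymptotics when transitions may be rare, and a smaller rate when they are not. It remains open whether Theorem 3(c) holds with two actions and whether the logarithmic term in Theorem 2 is needed.

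## APPENDIX A: PROOF OF LEMMA 1

Condition on $Q$ and the earlier signals. The probability that step 2 copies and outputs $F$ is
$$\sum_x\beta_t(x)\,P(x,a_t,F(x))\min\Big\{1,\frac{1-\eta}{\bar\beta_t\Lambda_x(F)}\Big\}\frac{\mu_t(F)}{Q(x,a_t,F(x))}=\mu_t(F)A_t(F).$$
Step 3 is thus reached with probability $1-\sum_F\mu_t(F)A_t(F)$, which equals the sum of its weights. It therefore outputs an alarm with probability $\eta$, and $F$ with probability $\mu_t(F)(1-\eta-A_t(F))$. Adding the two contributions gives (3).

After the signal $F$, the flag is locked exactly when a copy was made. Bayes' rule gives the formula for $\bar\beta_{t+1}$. Finally, $s_t\in B_t$ always holds, so an alarm establishes $s_{t+1}\in X_{t+1}$. A copy preserves this inclusion because $s_{t+1}=F(s_t)$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Fix $z$, and let $T(X)\le\tau(P)$ be the least expected time to reach $\{z\}$ under $P$. For $X\ne\{z\}$, an optimal move satisfies $\mathbf ET(F(X))=T(X)-1$.

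Modify each $F(x)$ by a maximal coupling of $P(x,a)$ and $Q(x,a)$. This gives a $Q$-move $F'$ with $\mathbb P(F'\ne F)\le n\rho(P,Q)$. Hence
$$\mathbf ET(F'(X))\le T(X)-\big(1-n\rho(P,Q)\tau(P)\big).$$
Summing this drift up to the hitting time of $\{z\}$ proves the lemma. ∎

## APPENDIX C: PROOF OF LEMMA 3

The support of $P'$ contains that of $Q$, so $P'$ is communicating. Let $h$ solve (1) for $P'$, normalized so that $\max h=h(z)=0$. Let $T(X)\le\tau(Q)$ be the least expected time to gather $X$ at $z$ under $Q$.

Consider a shadow policy with two modes. It starts in *work* mode, where $X=\{x\}$ and it plays an action attaining the maximum in (1). After each alarm it enters *gather* mode, where it plays optimal gathering moves until $X=\{z\}$. It then returns to work mode.

Let $\Phi=h(x)$ in work mode and $\Phi=-T(X)$ in gather mode. The two values agree at $\{z\}$, and $\Phi\ge-\tau(Q)$ after an alarm. Write $\Phi^+$ for the next value and $\tilde r$ for the shadow reward.

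In work mode, since $h\le0$ and $(1-\eta)Q\le P'$,
$$\tilde r+\mathbf E\Phi^+\ge r(x,a)+\sum_yP'(x,a,y)h(y)-\eta\tau(Q)=g(P')+\Phi-\eta\tau(Q).$$
In gather mode, since $T(X)\ge1\ge g(P')$,
$$\tilde r+\mathbf E\Phi^+\ge-(1-\eta)(T(X)-1)-\eta\tau(Q)\ge g(P')+\Phi-\eta\tau(Q).$$
The function $\Phi$ is bounded, so summing over time proves the lemma. ∎

## APPENDIX D: PROOF OF LEMMA 4

We have $U_0=0$. In case (i), $\Lambda_x\ge1-\eta$. Thus $\bar\beta_t=1$ implies $A_t=1-\eta$, and then $\bar\beta_{t+1}=1$.

In case (ii), each $\Lambda_x$ has mean one and variance at most $\chi$ under $\mu_t$. If $\bar\beta_t>0$, then
$$1-\eta-A_t(F)=\sum_x\frac{\beta_t(x)}{\bar\beta_t}\big(1-\eta-\bar\beta_t\Lambda_x(F)\big)_+ .$$
Lemma 1 and Jensen's inequality give
$$(1-\eta)\,\mathbf E[U_{t+1}^2\mid\omega_0,\dots,\omega_{t-1}]=\mathbf E_{\mu_t}(1-\eta-A_t)^2\le(U_t-\eta)^2+\chi .$$
This also holds when $\bar\beta_t=0$. Using $U_{t+1}^2\le U_{t+1}$, we obtain
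$$\mathbf EU_{t+1}^2-\mathbf EU_t^2\le\eta\,\mathbf EU_{t+1}-2\eta\,\mathbf EU_t+\eta^2+\chi .$$
Summing over $t<T$ and dividing by $\eta T$ proves (ii).

In case (iii), $\bar\beta_{t+1}=A_t(F)\ge\sum_x\beta_t(x)\min\{\Lambda_x(F),1\}$. Moreover,
$$\mathbf E_{\mu_t}\min\{\Lambda_x,1\}=1-\mathrm{TV}(P(x,a_t),Q(x,a_t)).$$
Hence $\mathbf E\bar\beta_{t+1}\ge\mathbf E\bar\beta_t-\rho(P,Q)$. ∎

## APPENDIX E: PROOF OF LEMMA 5

Call a set *separated* if its states are pairwise non-mergeable, and let $k$ be the largest size of a separated set. Choosing one successor of each element under a common word gives a separated set of the same size. Since $P$ is communicating, every state therefore belongs to a separated set of size $k$. This proves (iii).

For (i), take such a set containing $s$, and suppose that $x,y\in s\cdot w$ are not mergeable. Together with one $w$-successor of each of the other $k-1$ elements, they form a separated set of size $k+1$. This is a contradiction.

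For (ii), symmetry is clear, and reflexivity is (i). Suppose that $x\sim y$ and $y\sim z$, and take $x'\in x\cdot w$, $y'\in y\cdot w$ and $z'\in z\cdot w$. There are a word $u$ and a state $e\in x'\cdot u\cap y'\cdot u$. Pick $z''\in z'\cdot u$. Since $e\in y\cdot wu$ and $z''\in z\cdot wu$, these two states are mergeable. Hence so are $x'$ and $z'$, which proves transitivity.

Finally, let $x\sim y$, $x'\in x\cdot a$ and $y'\in y\cdot a$. For every $w$ we have $x'\cdot w\subseteq x\cdot aw$ and $y'\cdot w\subseteq y\cdot aw$. Thus $x'\sim y'$. ∎

## REFERENCES

[1] P. Gohari, M. Hale and U. Topcu, "Privacy-preserving policy synthesis in Markov decision processes," arXiv:2004.07778, 2020.

[2] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[3] A. Benvenuti et al., "Differentially private data-driven Markov chain modeling," arXiv:2602.22443, 2026.

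[4] D. Gupta, C. Guzmán and E. Ullah, "Differentially private learning of Markov chains: Near-optimal sample complexity for item and user level privacy," arXiv:2610.19335, 2026.

[5] A. Benvenuti et al., "Differentially private reward functions in policy synthesis for Markov decision processes," arXiv:2309.12476, 2023.

[6] A. Benvenuti and M. Hale, "Differential privacy for Markov chain state trajectories," arXiv:2608.08341, 2026.

[7] G. Vietri, B. Balle, A. Krishnamurthy and Z. S. Wu, "Private reinforcement learning with PAC and regret guarantees," arXiv:2009.09052, 2020.

[8] D. Qiao and Y.-X. Wang, "Near-optimal differentially private reinforcement learning," arXiv:2212.04680, 2022.

[9] M. O. Karabag, M. Ornik and U. Topcu, "Least inferable policies for Markov decision processes," arXiv:1809.06482, 2018.

[10] B. Wu and H. Lin, "Privacy preserving controller synthesis via belief abstraction," arXiv:1802.10051, 2018.

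[11] E. D. Santi, G. Chen, D. Gündüz and A. Cohen, "Covert adversarial actuators in finite MDPs," arXiv:2501.17002, 2025.

[12] E. Nekouei, H. Sandberg, M. Skoglund and K. H. Johansson, "A model randomization approach to statistical parameter privacy," arXiv:2105.10664, 2021.

[13] Y. Kawamoto and T. Murakami, "Local distribution obfuscation via probability coupling," *Allerton Conference*, 2019.

[14] J. Propp and D. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures & Algorithms*, 1996.

[15] F. Völlering, "On maximal agreement couplings," preprint, 2016.

[16] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

[17] K. Culik II, J. Karhumäki and J. Kari, "A note on synchronized automata and road coloring problem," *Int. J. Found. Comput. Sci.*, 2002.

[18] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," *ITCS*, 2018.

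[19] S. Raskhodnikova, S. Sivakumar, A. Smith and M. Swanberg, "Differentially private sampling from distributions," *NeurIPS*, 2021.

[20] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994, Chapters 8–9.

[21] S. Bobkov and M. Ledoux, "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probab. Theory Related Fields*, 1997.

[22] A. Thue, "Über unendliche Zeichenreihen," *Norske Vid. Selsk. Skr. I Mat.-Nat. Kl.*, 1906.
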